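\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\renewcommand{\d}[1]{\operatorname{d}\!{#1}}

\title{A Direct Proof of Chance-Constrained Message Passing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Chance constraints let an Active Inference (ActInf) agent limit the probability that it assigns to unsafe states. Van de Laar, \c{S}en\"oz, \"Oz\c{c}elikkale and Wymeersch proved that an active chance constraint on the Bethe free energy turns a belief into a mixture of two truncated beliefs, and that an auxiliary factor-node implements this correction. We give a simpler proof of both results. When the stationarity equations of a variable and its neighboring factors are added, the Lagrange multipliers between them cancel. Integrating the resulting identity gives the mixture. The argument needs no message recursion and no substitution of one solution into another. It applies to arbitrary factor graphs, and covers variables of degree one and factors with zeros.
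\end{abstract}

\section{Introduction}
An agent that plans under uncertainty can rarely rule out an unsafe outcome, but it can keep the probability of that outcome small. In active inference (ActInf), where planning is a form of free energy minimization \citep{friston2010}, this requirement becomes a \emph{chance constraint} on a belief. \citet{laar2021} identified the stationary points of the Bethe free energy under such constraints. Their main theorem states that an active constraint rescales the belief by one constant on the safe region and by another on its complement. Their second theorem expresses this correction as message passing.

These results belong to a line of work that starts from the correspondence between Bethe stationary points and belief propagation \citep{yedidia2005}. Variants treat prescribed marginals \citep{teh2001,haasler2020}, factorization and moment constraints \citep{zhang2017,senoz2021}, and information constraints \citep{kouw2026}. The rescaling itself is Jeffrey's rule of conditioning \citep{jeffrey1965,diaconis1982}, which minimizes a Kullback--Leibler divergence from a given distribution. This classical fact does not by itself prove the theorem, because the Bethe free energy of a graph with cycles is not such a divergence.

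The only proof of the theorem that we know is the original one. It is elementary, but proceeds by a chain of eliminations. It first solves for the factor beliefs and for the variable belief, the latter as a $(d_j-1)$-th root, with $d_j$ the degree of the variable (compare \citealp{zhang2017}). Marginalization then supplies a second expression for the variable belief. Multiplying over all neighbors but one and comparing with the root produces a message recursion, which is substituted back. Finally, the safe mass is computed as a function of the chance multiplier, this function is inverted, and the result is substituted back once more. One could shorten the text by absorbing the chance term into a factor and quoting \citet{yedidia2005}, but that moves the elimination into the quoted theorem.

This paper shows that the chain can be dropped. Our contributions are as follows:
\begin{enumerate}
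\item We add the stationarity equations around a variable, which gives one identity for its whole neighborhood. (Lemma~\ref{lem:star})
\item We obtain the mixture and its multiplier by integrating this identity. (Theorem~\ref{thm:belief})
\item We obtain the message passing rule from a partial integral of the same identity, and also prove the converse. (Theorem~\ref{thm:mp})
\end{enumerate}

The theorems are due to \citet{laar2021}, and the ideas that we combine also have precedents. Treating a node and its neighbors exactly, with the rest of the graph replaced by effective fields, goes back to \citet{bethe1935}; see \citet{rosenzvi2005} for neighborhood distributions in approximate inference. The cancellation of multipliers between a variable and a factor underlies the reparameterization view of belief propagation \citep{wainwright2003,werner2010}, and \citet{watanabe2011} use multiplier-free stationarity conditions for exponential families. Our proofs assume none of these results.

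\section{Problem Statement}
We keep the notation of \citet{laar2021}. The model is a finite product
\begin{align*}
    f(x) = \prod_{a\in\mathcal{F}} f_a(x_a)
\end{align*}
of non-negative real functions of the variables $x_i$, $i\in\mathcal{V}$. For discrete variables, integrals are sums. For continuous variables, functions are measurable and pointwise statements hold almost everywhere. The symbol $\propto$ hides a positive, finite constant.

\subsection{Factor Graphs and Belief Propagation}
The factor graph $\mathcal{G}$ joins each factor $a$ to the set $\mathcal{V}(a)$ of its arguments, and may contain cycles. A variable $j$ has neighbors $\mathcal{F}(j)$ and degree $d_j=|\mathcal{F}(j)|\geq 1$. We write $x_{a\setminus j}$ for the arguments of $f_a$ other than $x_j$. A fixed point of belief propagation is a family of non-negative real messages with
\begin{subequations}
\label{eq:bp}
\begin{align}
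    \mu_{bj}(x_j) &\propto \int f_b(x_b) \prod_{i\in\mathcal{V}(b)\setminus j} \mu_{ib}(x_i) \d{x_{b\setminus j}}\,, \label{eq:bp_factor}\\
    \mu_{jb}(x_j) &\propto \prod_{a\in\mathcal{F}(j)\setminus b} \mu_{aj}(x_j)\,,
\end{align}
\end{subequations}
whose beliefs $q_b\propto f_b\prod_{i\in\mathcal{V}(b)}\mu_{ib}$ and $q_j\propto\prod_{a\in\mathcal{F}(j)}\mu_{aj}$ can be normalized. We call it \emph{interior} if each $q_b$ is positive wherever $f_b$ is.

\subsection{Bethe Free Energy}
The objective is
\begin{align*}
    F[q] = \sum_{a\in\mathcal{F}} \int q_a \log\frac{q_a}{f_a} \d{x_a} - \sum_{i\in\mathcal{V}} (d_i-1) \int q_i \log q_i \d{x_i}\,,
\end{align*}
where the beliefs satisfy
\begin{align}
    \int q_a \d{x_a} = \int q_i \d{x_i} = 1\,, \qquad \int q_a \d{x_{a\setminus i}} = q_i \quad \text{for } i\in\mathcal{V}(a)\,. \label{eq:marg}
\end{align}

\subsection{Chance Constraints}
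Let $g_j$ be the indicator of a safe region $\mathcal{S}_j$. The chance constraint on $j$ reads
\begin{align}
    \int q_j(x_j)\, g_j(x_j) \d{x_j} \geq 1-\epsilon\,, \label{eq:chance}
\end{align}
and is \emph{active} when equality holds. We take $0<\epsilon<1$, as the logarithms in the theorem require, and comment on the endpoints in Sec.~\ref{sec:active}. The problem is to determine the stationary beliefs under active constraints, and to express them through messages.

\section{Chance-Constrained Message Passing}
This section states the neighborhood identity and the two theorems. Appendix~\ref{app:variations} computes the functional derivatives, and Appendix~\ref{app:proofs} contains the complete proofs.

\subsection{Stationary Points}
The Lagrangian of \citet{laar2021} is
\begin{align}
    L[q] &= F[q] + \sum_{i\in\mathcal{V}} \gamma_i \left[\int q_i \d{x_i} - 1\right] + \sum_{a\in\mathcal{F}} \gamma_a \left[\int q_a \d{x_a} - 1\right] \notag\\
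    &\quad + \sum_{a\in\mathcal{F}} \sum_{i\in\mathcal{V}(a)} \int \zeta_{ia}(x_i) \left[q_i - \int q_a \d{x_{a\setminus i}}\right] \d{x_i} \notag\\
    &\quad + \sum_{i\in\mathcal{V}} \eta_i \left[\int q_i\, g_i \d{x_i} - (1-\epsilon)\right]\,. \label{eq:L}
\end{align}
A \emph{stationary point} consists of beliefs that satisfy \eqref{eq:marg} and real-valued multipliers for which all $\delta L/\delta q_a$ and $\delta L/\delta q_j$ vanish. These derivatives contain logarithms, so we specify what happens at zeros. Where $f_a=0$ we have $q_a=0$, as finite energy demands. Elsewhere $q_a>0$ and $\delta L/\delta q_a=0$. The equation $\delta L/\delta q_j=0$ is required only where $q_j>0$.

The multipliers define the functions
\begin{align}
    \mu_{ia} = e^{\zeta_{ia}}\,, \qquad h_{aj} = f_a \prod_{i\in\mathcal{V}(a)\setminus j} \mu_{ia}\,, \qquad \mu_{aj} = \int h_{aj} \d{x_{a\setminus j}}\,. \label{eq:defs}
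\end{align}
Here $\mu_{ia}$ and $\mu_{aj}$ are the same as in \citet{laar2021}. Where $q_j>0$, we write $q_a(x_{a\setminus j}|x_j)=q_a(x_a)/q_j(x_j)$.

\begin{lemma}
\label{lem:star}
At a stationary point of \eqref{eq:L}, wherever $q_j(x_j)>0$,
\begin{align}
    q_j(x_j) \prod_{a\in\mathcal{F}(j)} q_a(x_{a\setminus j}|x_j) \;\propto\; e^{-\eta_j g_j(x_j)} \prod_{a\in\mathcal{F}(j)} h_{aj}(x_j, x_{a\setminus j})\,. \label{eq:star}
\end{align}
The arguments $x_{a\setminus j}$ range independently: if several neighbors of $j$ share another variable, then each has its own copy of it.
\end{lemma}
\begin{proof}
See Appendix~\ref{pf:star}.
\end{proof}

Thus, whatever cycles $\mathcal{G}$ has, the beliefs around $j$ are the exact marginals of the star-shaped model on the right of \eqref{eq:star}. It remains only to compute these marginals.

\subsection{Active Chance Constraint}
\label{sec:active}
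The \emph{uncorrected belief} and its \emph{safe mass} are
\begin{align}
    q_j^{(0)}(x_j) = \frac{\prod_{a\in\mathcal{F}(j)} \mu_{aj}(x_j)}{\int \prod_{a\in\mathcal{F}(j)} \mu_{aj} \d{x_j}}\,, \qquad \Phi_j^{(0)} = \int_{\mathcal{S}_j} q_j^{(0)}(x_j) \d{x_j}\,. \label{eq:q0}
\end{align}
This is the belief that \citet{laar2021} denote by $q_j^*(x_j;\eta_j=0)$, with the incoming messages held fixed. The following is their Theorem~1.

\begin{theorem}
\label{thm:belief}
Consider a stationary point of \eqref{eq:L} at which the chance constraint on $j$ is active. Then $q_j^{(0)}$ is well defined, $0<\Phi_j^{(0)}<1$, and
\begin{align}
    q_j(x_j) &=
    \begin{cases}
        \dfrac{1-\epsilon}{\Phi_j^{(0)}}\, q_j^{(0)}(x_j) & \text{if } x_j\in\mathcal{S}_j\\[3mm]
        \dfrac{\epsilon}{1-\Phi_j^{(0)}}\, q_j^{(0)}(x_j) & \text{otherwise,}
    \end{cases} \label{eq:mixture}\\[1mm]
    \eta_j &= \log\big(\epsilon\,\Phi_j^{(0)}\big) - \log(1-\epsilon) - \log\big(1-\Phi_j^{(0)}\big)\,. \label{eq:eta}
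\end{align}
\end{theorem}
\begin{proof}
See Appendix~\ref{pf:belief}.
\end{proof}

The theorem places no condition on the other chance constraints, or on the sign of $\eta_j$. By \eqref{eq:eta}, the uncorrected belief is unsafe, $\Phi_j^{(0)}<1-\epsilon$, exactly when $\eta_j<0$. The inequality $\eta_j>0$ in the original discussion of complementary slackness should therefore be reversed; the formulas are unaffected. For $\epsilon\in\{0,1\}$, expression \eqref{eq:eta} is undefined, and the same proof gives $\Phi_j^{(0)}=1-\epsilon$ and $q_j=q_j^{(0)}$.

\subsection{Message Passing on the Augmented Graph}
Given a set $\mathcal{A}\subseteq\mathcal{V}$, form $\mathcal{G}'$ from $\mathcal{G}$ by attaching to each $j\in\mathcal{A}$ an auxiliary factor-node with function
\begin{align}
    r_j(x_j) =
    \begin{cases}
        (1-\epsilon)/\Phi_j^{(0)} & \text{if } x_j\in\mathcal{S}_j\\
        \epsilon/(1-\Phi_j^{(0)}) & \text{otherwise.}
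    \end{cases} \label{eq:aux}
\end{align}
The message that enters this node is proportional to $\prod_{a\in\mathcal{F}(j)}\mu_{aj}$, so the node computes $\Phi_j^{(0)}$ locally by \eqref{eq:q0}. At a fixed point this number must exist and lie in $(0,1)$, so that \eqref{eq:aux} is defined.

\begin{theorem}
\label{thm:mp}
For beliefs $(q_a)_{a\in\mathcal{F}}$ and $(q_j)_{j\in\mathcal{V}}$, the following are equivalent:
\begin{enumerate}
\item[(i)] They belong to a stationary point of \eqref{eq:L} with active chance constraints on $\mathcal{A}$, and with $\eta_j=0$ outside $\mathcal{A}$.
\item[(ii)] They are the beliefs of an interior fixed point of belief propagation on $\mathcal{G}'$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{pf:mp}.
\end{proof}

The case $\mathcal{A}=\{j\}$ gives Theorem~2 of \citet{laar2021}, where $r_j$ is called $f_g$. A constraint with zero multiplier needs no auxiliary node. As in the original, the statement concerns fixed points and does not assert that a message schedule converges.

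\section{Example}
Consider the drone of \citet{laar2021} with a lookahead of one step and a fixed action. The only latent variable is the next elevation $x_j$. It has a single Gaussian factor $f_a$, and safe region $\mathcal{S}_j=(1,\infty)$. Here $d_j=1$, so a derivation that divides by $d_j-1$ needs a separate argument, whereas Lemma~\ref{lem:star} applies as it stands and reads $q_j\propto e^{-\eta_j g_j}f_a$.

Suppose that the predicted mean elevation is $1$ and that $\epsilon=0.01$. Then $q_j^{(0)}=f_a$ and $\Phi_j^{(0)}=1/2$. Theorem~\ref{thm:belief} multiplies the Gaussian by $1.98$ above the threshold and by $0.02$ below it, with $\eta_j=-\log 99$.

\section{Conclusions}
We derived the chance-constrained belief by adding the stationarity equations around a variable and integrating the result. The variable-to-factor recursion, which is the central step of the earlier proof, is not needed for this purpose. It follows afterwards from another marginal of the same identity. With $\mathcal{A}=\emptyset$, the argument also proves the classical correspondence between Bethe stationary points and belief propagation.

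\appendix
\section*{Appendix}

\section{Calculus of Variations}
\label{app:variations}
Each belief enters \eqref{eq:L} through integrals of multiples of $q$ and $q\log q$. Differentiating the integrands gives
\begin{subequations}
\label{eq:derivatives}
\begin{align}
    \frac{\delta L}{\delta q_a} &= \log\frac{q_a}{f_a} - \sum_{i\in\mathcal{V}(a)} \zeta_{ia} + \gamma_a + 1 = \log\frac{q_a}{h_{aj}} - \zeta_{ja} + \gamma_a + 1\,, \label{eq:d_a}\\
    \frac{\delta L}{\delta q_j} &= (1-d_j)(\log q_j + 1) + \sum_{a\in\mathcal{F}(j)} \zeta_{ja} + \eta_j g_j + \gamma_j\,,
\end{align}
\end{subequations}
where the second form of \eqref{eq:d_a} holds for every $j\in\mathcal{V}(a)$, by \eqref{eq:defs}.

\section{Proofs}
\label{app:proofs}
Sums and products over $a$ run over the neighbors $\mathcal{F}(j)$ in the original graph.

\subsection{Proof of Lemma~\ref{lem:star}}
\label{pf:star}
Add the derivatives \eqref{eq:derivatives}, evaluated at a common $x_j$ and at independently chosen $x_{a\setminus j}$. Every $\zeta_{ja}$ cancels:
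\begin{align}
    \frac{\delta L}{\delta q_j} + \sum_a \frac{\delta L}{\delta q_a} = \log q_j + \eta_j g_j + \sum_a \log\frac{q_a(x_{a\setminus j}|x_j)}{h_{aj}} + c_j\,, \label{eq:sum}
\end{align}
with the constant $c_j=1+\gamma_j+\sum_a\gamma_a$. At a stationary point the left side is zero, so exponentiating gives \eqref{eq:star} where all $f_a>0$. Where some $f_a=0$, both sides of \eqref{eq:star} vanish. \hfill\qedsymbol

\subsection{Proof of Theorem~\ref{thm:belief}}
\label{pf:belief}
Integrate \eqref{eq:star} over every $x_{a\setminus j}$. Each conditional integrates to one by \eqref{eq:marg}, and each $h_{aj}$ integrates to $\mu_{aj}$ by definition. Hence
\begin{align}
    q_j \propto e^{-\eta_j g_j} \prod_a \mu_{aj}\,. \label{eq:tilt}
\end{align}
This also holds where $q_j(x_j)=0$, because there each $q_a(x_j,\cdot)$ vanishes, and with it $f_a(x_j,\cdot)$ and $\mu_{aj}(x_j)$.

The factor $e^{-\eta_j g_j}$ is a positive constant on $\mathcal{S}_j$ and on its complement. So $q_j^{(0)}$ is well defined, and $q_j$ equals $\alpha q_j^{(0)}$ on $\mathcal{S}_j$ and $\beta q_j^{(0)}$ elsewhere, where $\alpha,\beta>0$ and $\eta_j=\log(\beta/\alpha)$. The active constraint prescribes the masses of the two regions:
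\begin{align*}
    \alpha\,\Phi_j^{(0)} = 1-\epsilon\,, \qquad \beta\,\big(1-\Phi_j^{(0)}\big) = \epsilon\,.
\end{align*}
These equations give $0<\Phi_j^{(0)}<1$, \eqref{eq:mixture} and \eqref{eq:eta}. \hfill\qedsymbol

\subsection{Proof of Theorem~\ref{thm:mp}}
\label{pf:mp}
Put $r_j=1$ for $j\notin\mathcal{A}$. An auxiliary node sends its own function, so belief propagation on $\mathcal{G}'$ consists of \eqref{eq:bp_factor} and
\begin{align}
    \mu_{jb} \propto r_j \prod_{a\neq b} \mu_{aj}\,, \qquad q_j \propto r_j \prod_a \mu_{aj}\,, \qquad q_b \propto f_b \prod_{i\in\mathcal{V}(b)} \mu_{ib}\,. \label{eq:bp_aug}
\end{align}

\emph{(i) implies (ii).} Use the messages \eqref{eq:defs}, which satisfy \eqref{eq:bp_factor} by definition. We have $r_j\propto e^{-\eta_j g_j}$, by Theorem~\ref{thm:belief} on $\mathcal{A}$ and trivially elsewhere. The formula for $q_j$ is then \eqref{eq:tilt}, whose derivation did not need an active constraint. The formula for $q_b$ is $\delta L/\delta q_b=0$, and can be written as $q_b\propto h_{bj}\,\mu_{jb}$. Integrating \eqref{eq:star} over the $x_{a\setminus j}$ with $a\neq b$ gives
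\begin{align*}
    q_b \propto h_{bj}\; r_j \prod_{a\neq b} \mu_{aj}\,,
\end{align*}
so the rule for $\mu_{jb}$ holds wherever $f_b>0$. At values $x_j$ for which $f_b(x_j,\cdot)$ vanishes, redefine $\mu_{jb}$ by that rule. This changes nothing else, since $\mu_{jb}$ enters the other equations only in a product with $f_b$. The fixed point is interior by the definition of a stationary point.

\emph{(ii) implies (i).} By \eqref{eq:bp_factor} and \eqref{eq:bp_aug}, the marginal of $q_b$ on $x_j$ is proportional to $\mu_{jb}\mu_{bj}\propto q_j$, so \eqref{eq:marg} holds. For $j\in\mathcal{A}$, the belief $q_j=r_jq_j^{(0)}$ has safe mass $1-\epsilon$. Choose $\eta_j$ with $e^{-\eta_j g_j}\propto r_j$, taking $\eta_j=0$ outside $\mathcal{A}$. Put $\zeta_{ib}=\log\mu_{ib}$ where $\mu_{ib}>0$, and $\zeta_{ib}=0$ elsewhere. The fixed point is interior, so $e^{\zeta_{ib}}=\mu_{ib}$ wherever $f_b>0$. Thus $\delta L/\delta q_b$ is constant there, and we choose $\gamma_b$ to make it zero. Since $q_a(x_{a\setminus j}|x_j)\propto h_{aj}/\mu_{aj}$, the algebraic identity \eqref{eq:sum} now reads
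\begin{align*}
    \frac{\delta L}{\delta q_j} = \log\frac{q_j}{r_j\prod_a\mu_{aj}} + \gamma_j + \text{const}
\end{align*}
where $q_j>0$. This is constant by \eqref{eq:bp_aug}, and we choose $\gamma_j$ to make it zero. \hfill\qedsymbol

\begin{thebibliography}{}

\bibitem[Bethe, 1935]{bethe1935}
Bethe, H.~A. (1935).
\newblock Statistical theory of superlattices.
\newblock {\em Proceedings of the Royal Society of London A}, 150:552--575.

\bibitem[Diaconis and Zabell, 1982]{diaconis1982}
Diaconis, P. and Zabell, S.~L. (1982).
\newblock Updating subjective probability.
\newblock {\em Journal of the American Statistical Association}, 77(380):822--830.

\bibitem[Friston, 2010]{friston2010}
Friston, K.~J. (2010).
\newblock The free-energy principle: a unified brain theory?
\newblock {\em Nature Reviews Neuroscience}, 11(2):127--138.

\bibitem[Haasler et~al., 2020]{haasler2020}
Haasler, I., Singh, R., Zhang, Q., Karlsson, J., and Chen, Y. (2020).
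\newblock Multi-marginal optimal transport and probabilistic graphical models.
\newblock {\em arXiv preprint arXiv:2006.14113}.

\bibitem[Jeffrey, 1965]{jeffrey1965}
Jeffrey, R.~C. (1965).
\newblock {\em The Logic of Decision}.
\newblock McGraw-Hill.

\bibitem[Kouw, 2026]{kouw2026}
Kouw, W.~M. (2026).
\newblock Expected free energy as an information constraint on the {Bethe} {Lagrangian}.
\newblock {\em arXiv preprint arXiv:2608.17167}.

\bibitem[Rosen-Zvi et~al., 2005]{rosenzvi2005}
Rosen-Zvi, M., Jordan, M.~I., and Yuille, A. (2005).
\newblock The {DLR} hierarchy of approximate inference.
\newblock In {\em Uncertainty in Artificial Intelligence}. arXiv:1207.1417.

\bibitem[\c{S}en\"oz et~al., 2021]{senoz2021}
\c{S}en\"oz, \.{I}., van~de Laar, T., Bagaev, D., and de~Vries, B. (2021).
\newblock Variational message passing and local constraint manipulation in factor graphs.
\newblock {\em Entropy}, 23(7):807.

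\bibitem[Teh and Welling, 2001]{teh2001}
Teh, Y.~W. and Welling, M. (2001).
\newblock The unified propagation and scaling algorithm.
\newblock In {\em Advances in Neural Information Processing Systems 14}, pages 953--960.

\bibitem[van~de Laar et~al., 2021]{laar2021}
van~de Laar, T., \c{S}en\"oz, \.{I}., \"Oz\c{c}elikkale, A., and Wymeersch, H. (2021).
\newblock Chance-constrained active inference.
\newblock {\em Neural Computation}, 33(10):2710--2735. arXiv:2102.08792.

\bibitem[Wainwright et~al., 2003]{wainwright2003}
Wainwright, M.~J., Jaakkola, T.~S., and Willsky, A.~S. (2003).
\newblock Tree-based reparameterization framework for analysis of sum-product and related algorithms.
\newblock {\em IEEE Transactions on Information Theory}, 49(5):1120--1146.

\bibitem[Watanabe and Fukumizu, 2011]{watanabe2011}
Watanabe, Y. and Fukumizu, K. (2011).
\newblock Loopy belief propagation, {Bethe} free energy and graph zeta function.
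\newblock {\em arXiv preprint arXiv:1103.0605}.

\bibitem[Werner, 2010]{werner2010}
Werner, T. (2010).
\newblock Primal view on belief propagation.
\newblock In {\em Uncertainty in Artificial Intelligence}. arXiv:1203.3526.

\bibitem[Yedidia et~al., 2005]{yedidia2005}
Yedidia, J.~S., Freeman, W.~T., and Weiss, Y. (2005).
\newblock Constructing free-energy approximations and generalized belief propagation algorithms.
\newblock {\em IEEE Transactions on Information Theory}, 51(7):2282--2312.

\bibitem[Zhang et~al., 2017]{zhang2017}
Zhang, D., Wang, W., Fettweis, G., and Gao, X. (2017).
\newblock Unifying message passing algorithms under the framework of constrained {Bethe} free energy minimization.
\newblock {\em arXiv preprint arXiv:1703.10932}.

\end{thebibliography}

\end{document}
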